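# Personalization Makes Convolutional Dictionaries Identifiable from Power Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Physiological waveforms recur within a recording and differ in timing from one individual to the next. Personalized Convolutional Dictionary Learning (PerCDL) models this with individual time warps of common atoms. Its statistical guarantee takes the warps and the activations as given. We treat both as unknown and show that the variability between individuals is enough to identify the dictionary. For any number of atoms and any warp depth, a generic dictionary of continuous functions is determined, together with the warps, by the single-channel power spectra of the individuals. Only the order, signs and time directions of the atoms remain free. The activations may overlap, and may even be Gaussian, in which case a dictionary without warps is generally not identifiable. At a high noise level $\sigma$, a total recording time of order $\sigma^4$ is necessary and sufficient, whereas a population without warps requires at least order $\sigma^6$. For finite-dimensional dictionaries and long recordings, we also recover the pooled parametric rate.

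## 1 INTRODUCTION

Convolutional Dictionary Learning (CDL) describes a time series as a sum of a few short waveforms, the *atoms*, each convolved with its own activation signal. In physiological data the same waveform appears in many individuals, with a timing particular to each. Personalized CDL (PerCDL; Roques et al., 2025) accounts for this by giving every individual a time-warped copy of each common atom.

The basic questions about this model are whether the data determine the atoms and the warps, and how much noise can be tolerated. Roques et al. examine both experimentally. Their theorem gives the rate $1/\sqrt{Sp}$ for $S$ individuals and $p$ repetitions. It concerns one atom, with non-overlapping occurrences, known activations and known warps.

Without this side information there is a classical obstruction. The second-order statistics of a recording reveal only a weighted sum of the power spectra of the atoms. They neither separate the atoms nor fix their Fourier phases. Guarantees for single-channel CDL with unrestricted atoms therefore rely on sparse activations or on moments of order at least three. Neither helps when the activations are Gaussian, and high moments are expensive to estimate in strong noise.

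One might expect unknown warps to make matters worse. We prove that they remove the obstruction, for the warp family of Roques et al. in continuous time.

- The power spectra of a population identify the dictionary, the warps and the activation intensities (Theorem 1). The atoms are arbitrary continuous functions outside the zero set of one polynomial. No sparsity, incoherence or centering of the warps is needed.
- With Gaussian activations, the model is identifiable from recordings no longer than one atom (Corollary 1).
- A number of individuals that does not depend on $\sigma$, each recorded for a time $O(1+\sigma^4)$, suffices for any fixed accuracy (Theorem 3). This order is optimal. Without warps, the total time must be at least of order $\sigma^6$ (Theorem 2).
- For $K$ atoms with $L$ coefficients each, $K(L-1)+1$ spectra suffice, and the rate $1/\sqrt{Sp}$ holds for long recordings with no side information (Theorem 4).

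## 2 PERSONALIZED CDL FROM POWER SPECTRA

**Notations.** We write $[n]=\{1,\dots,n\}$. Functions in $L^2=L^2([0,1])$ are real and are extended by zero to $\mathbb R$. The unit sphere of $L^2$ is $\mathbb S$, and a dictionary is a tuple $\Phi=(\phi_k)_{k\in[K]}\in\mathbb S^K$. A polynomial on $(L^2)^K$ is a finite sum of bounded multilinear forms evaluated on the diagonal. "Null" refers to Lebesgue measure.

### 2.1 The Model

**Time Warping Function.** Following Roques et al. (2025) and Celledoni et al. (2023), a warp of depth $D$ and width $W$ is
$$\psi_a=\psi_D\circ\dots\circ\psi_1,\qquad \psi_d=\mathrm{Id}+\sum_{w=1}^W a^d_w\,b_w,\qquad b_w(t)=\frac{\sin (w\pi t)}{w\pi},$$
with $a\in\Theta=\{a\in\mathbb R^{DW}:\sum_w|a^d_w|<1\text{ for all }d\}$. It is an odd analytic diffeomorphism of $\mathbb R$ that fixes the integers. Throughout, $K,D\ge1$ are arbitrary and $W\ge6$. The main experiments of Roques et al. use $W\in\{7,10,15\}$.

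**Observations.** Individual $s\in[S]$ has parameters
$$\xi^s=(a^s_k,\rho^s_k)_{k\in[K]}\in\mathcal X=(\Theta\times(0,\infty))^K,$$
where $\rho_k^s$ is the intensity of the activation $z_k^s$. We observe one channel on $[0,T]$:
$$dX^s(t)=y^s(t)\,dt+\sigma\,dB^s(t),\qquad y^s=\sum_{k=1}^K z^s_k*(\phi_k\circ\psi_{a^s_k}).$$
Individuals are independent, and $B^s$ is a Brownian motion independent of everything else.

**H1.** The $\xi^s$ are i.i.d. Their unknown law $\mathcal P$ has a density. It is supported in the compact set $\mathcal X_\kappa$ defined by $\sum_w|(a_k)^d_w|\le1-\kappa$ and $\kappa\le\rho_k\le1/\kappa$, for some $\kappa\in(0,1)$.

**H2.** Given $\xi^s$, the activations are jointly stationary, and their restrictions to sets at distance more than $C_0$ are independent. Moreover $\mathbb E\,y^s(0)^4\le C_0$ and, on $|r-r'|<2$,
$$\mathbb E[z^s_k(dr)\,z^s_l(dr')]=\big(1_{k=l}\,\rho^s_k\,\delta(r-r')+c^s_{kl}\big)\,dr\,dr'$$
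for some unknown constants $c_{kl}^s$.

H1 allows arbitrarily small warps. H2 covers independent Poisson spike trains with bounded i.i.d. amplitudes, however much the atoms overlap. It also covers independent Gaussian white noises, and finitely dependent trains whose spikes are at least $2$ apart.

Under H2, and for $0\le\tau\le1$, the moment $\mathbb E[y^s(t+\tau)y^s(t)\mid\xi^s]$ equals $R_\Phi(\xi^s;\tau)$ plus a constant, where
$$R_\Phi(\xi;\tau)=\sum_{k=1}^K\rho_k\,A_{\phi_k}(a_k;\tau),\qquad A_\phi(a;\tau)=\int\phi(\psi_a(t+\tau))\,\phi(\psi_a(t))\,dt .$$
The function $R_\Phi(\xi)=R_\Phi(\xi;\cdot)$ is continuous, even and zero for $|\tau|\ge1$. We call its Fourier transform the power spectrum of the individual.

**Symmetries.** Three operations leave $R_\Phi(\xi)$ unchanged: permuting the atoms, changing the sign of an atom, and reversing an atom in time. Reversal replaces $\phi_k$ by $\phi_k(1-\cdot)$ and $(a_k)^d_w$ by $(-1)^w(a_k)^d_w$. These operations generate a finite group $G$ acting on pairs $(\Phi,\xi)$.

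### 2.2 Identifiability

Appendix A.2 constructs a nonzero polynomial $\Delta$ on $(L^2)^K$. It is homogeneous in each atom and depends only on $(K,D,W)$. We call $\Phi\in\mathbb S^K$ *regular* if its atoms are continuous on $[0,1]$ and $\Delta(\Phi)\ne0$.

Regular dictionaries are open and dense among continuous ones. Suppose finite-dimensional spaces $\mathcal S_L\subset C([0,1])$ approximate every element of $L^2$ as $L\to\infty$. Then $\Delta$ is not identically zero on $\mathcal S_L^K$ for large $L$, so almost every dictionary with atoms in $\mathcal S_L$ is regular. This covers splines, trigonometric polynomials, and the interpolated atoms of Roques et al. with vanishing bandwidth.

**Theorem 1.** *Let $\Phi$ be regular. Let $\tilde\Phi\in\mathbb S^{\tilde K}$ be any dictionary with $\tilde K\le K$, and let $N$ be any continuous function. For all $\xi\in\mathcal X$ outside a null set, and for every parameter $\tilde\xi$ of $\tilde\Phi$, the equality*
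$$R_{\tilde\Phi}(\tilde\xi)=R_\Phi(\xi)+N \tag{1}$$
*implies $\tilde K=K$, $N=0$, and $(\tilde\Phi,\tilde\xi)=g(\Phi,\xi)$. Here $g$ is the unique element of $G$ with $g\Phi=\tilde\Phi$.*

The competitor $\tilde\Phi$ need not be regular or close to $\Phi$. The term $N$ allows for background noise with an arbitrary unknown continuous autocovariance shared by the population.

**Corollary 1.** *Let the activations be independent Gaussian white noises and let $T\ge1$. Assume H1 and that $\Phi$ is regular. If $\tilde\Phi\in\mathbb S^K$ and an arbitrary law $\tilde{\mathcal P}$ on $\mathcal X$ yield the same distribution of a recording, then $(\tilde\Phi,\tilde{\mathcal P})=g(\Phi,\mathcal P)$ for some $g\in G$.*

**Idea of the Proof.** The number $A_\phi(a;\tau)$ is the integral of the kernel $\phi(u)\phi(v)$ along the curve $t\mapsto(\psi_a(t+\tau),\psi_a(t))$. Each individual thus supplies a sum of tomographic projections with unknown viewing parameters.

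The projections of every atom obey second-order differential equations in $(a,\tau)$. A competitor that fits the data transports its own equations to the true model. But a regular dictionary satisfies only those equations that all dictionaries satisfy. Comparing leading coefficients separates the atoms and matches the first layers of the warps. What remains is tomography with known views, which has a unique solution.

### 2.3 An Estimator

For $T\ge2$ and $j\ge1$, each individual computes the Itô integral
$$\hat m^s_j=\frac1{T-1}\int_1^T\Big(\int_{t-1}^t\cos(j\pi(t-r))\,dX^s(r)\Big)dX^s(t).$$
Let $m_j(\Phi,\xi)=\int_0^1\cos(j\pi\tau)R_\Phi(\xi;\tau)\,d\tau$ and $\|m\|^2=\sum_{j\ge1}2^{-j}m_j^2$. The sequence $m(\Phi,\xi)$ determines $R_\Phi(\xi)$, because $R_\Phi(\xi;1)=0$.

Fix a compact class $\mathcal F\subset\mathbb S^K$, such as all dictionaries with a given Lipschitz bound. The estimator is any measurable choice of
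$$(\hat\Phi,\hat\xi^1,\dots,\hat\xi^S)\in\operatorname*{argmin}_{\tilde\Phi\in\mathcal F,\ \tilde\xi^s\in\mathcal X_\kappa}\ \sum_{s=1}^S\|\hat m^s-m(\tilde\Phi,\tilde\xi^s)\|^2. \tag{2}$$
It uses neither $\sigma$ nor $\mathcal P$, and it never estimates the activations.

### 2.4 Theoretical Guarantees: The Benefit of Variability

**Case 1: Personalization is absent.** We begin with two lower bounds. The first holds for every population, and the second for a population without warps.

**Theorem 2.** *Let the activations be independent Poisson trains of unit spikes with rates $\rho^s_k$, minus their means. Fix $\xi^1,\dots,\xi^S\in\mathcal X_\kappa$ and $\sigma,T\ge1$, and write $\mathbb P_\Phi$ for the law of the data. There is $C=C(K,D,\kappa)$ such that for all $\Phi,\tilde\Phi\in\mathbb S^K$:*

*(i) $\mathrm{TV}(\mathbb P_\Phi,\mathbb P_{\tilde\Phi})\le C\sqrt{ST}/\sigma^2$.*

*(ii) If all $a^s_k=0$ and each $\tilde\phi_k$ has the same autocorrelation as $\phi_k$, then $\mathrm{TV}(\mathbb P_\Phi,\mathbb P_{\tilde\Phi})\le C\sqrt{ST}/\sigma^3$.*

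In the setting of (ii), Gaussian activations would make the two laws equal.

Competitors as in (ii) arise from the classical flipping of zeros (see Beinert and Plonka, 2015). Take a piecewise linear atom that vanishes at $0$ and $1$ and has $L\ge4$ equispaced interior knots. Its knot values are the coefficients of a real polynomial of degree $L-1$. Split this polynomial into two nonconstant real factors and reverse the coefficients of one. The autocorrelation is unchanged. The new atom is neither $\pm\phi_k$ nor $\pm\phi_k(1-\cdot)$, unless the polynomial shares a root with its reversal. So almost every such dictionary has a competitor outside $G\Phi$, and excluding it requires $ST\gtrsim\sigma^6$.

**Case 2: Personalization is present.** For large $L$, almost all of these same dictionaries are regular, so the next result applies to them.

**Theorem 3.** *Assume H1 and H2, and let $\Phi\in\mathcal F$ be regular. For each $\varepsilon>0$ there is a constant $C$, independent of $\sigma$, such that for all $S\ge C$ and $T\ge C(1+\sigma^4)$, with probability at least $1-\varepsilon$,*
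$$\min_{g\in G}\Big(\|\hat\Phi-g\Phi\|+\frac1S\sum_{s=1}^S|\hat\xi^s-g\xi^s|\Big)\le\varepsilon .$$

A total time $ST=O(\sigma^4)$ therefore suffices when $\sigma\geq 1$, which matches Theorem 2(i). When the atoms have finitely many coefficients, we also obtain a rate.

**Theorem 4.** *Assume H1 and H2. Let $\mathcal S\subset C([0,1])$ be a space of dimension $L\ge2$ with $\Delta\not\equiv0$ on $\mathcal S^K$, and let $\mathcal F=(\mathcal S\cap\mathbb S)^K$.*

*(i) If $\Phi\in\mathcal F$ is regular and $S>K(L-1)$, then almost surely the spectra $R_\Phi(\xi^s)$, $s\in[S]$, determine $(\Phi,\xi^1,\dots,\xi^S)$ in $\mathcal F\times\mathcal X_\kappa^S$ up to $G$.*

*(ii) For almost every $\Phi\in\mathcal F$ there is $C<\infty$ such that, for almost every sequence $(\xi^s)$, all large $S$ and all $x>0$,*
$$\limsup_{T/(1+\sigma^4)\to\infty}\ \mathbb P\Big(\min_{g\in G}\|\hat\Phi-g\Phi\|>x\,\frac{1+\sigma^2}{\sqrt{ST}}\ \Big|\ \xi^1,\dots,\xi^S\Big)\le\frac C{x^2}.$$

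For spike trains, $T$ is proportional to the expected number $p$ of repetitions. Part (ii) is thus the rate $1/\sqrt{Sp}$, with the limit in $T$ taken first.

## 3 DISCUSSION

### 3.1 Related Works

Recovery guarantees for CDL and blind deconvolution usually assume sparse activations (Kuo et al., 2020; Qu et al., 2020). Multi-target detection handles strong noise through third-order autocorrelations (Bendory et al., 2019). Little et al. (2026) extend that approach to one compactly supported function with well-separated occurrences, and give explicit rates. Classical blind identification from second-order statistics uses several channels driven by the same input (Tong et al., 1994). Here there is one channel, and individuals share no activations.

Diversity between measurements has long been used to recover Fourier phases (Gonsalves, 1982), including with unknown masks (Fannjiang and Chen, 2020). The closest result we know is that of Kileel et al. (2025) in cryo-electron microscopy. They show that moments up to order two from two datasets, one with uniform viewing angles, generically determine a bandlimited molecule. Theorem 1 concerns a superposition of arbitrarily many functions with no bandlimit, each under its own unknown nonlinear deformation. We know of no earlier identifiability result of this kind.

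Several ingredients have precedents:

- The equations of Lemma 3 are analogues of those of John (1938).
- Basu and Bresler (2000) recover unknown viewing angles from consistency conditions on projections.
- The induction on moments in Lemma 5 is in the spirit of Strichartz (1982).
- Lachapelle et al. (2023) separate additive components through vanishing mixed derivatives.
- The dimension count in Theorem 4(i) follows Sontag (2002).
- The exponents in Theorem 2 reflect the known link between matched moments and sample complexity (Perry et al., 2019; Balanov et al., 2025, 2026). We give a short proof that allows overlaps.

### 3.2 Conclusion

Individual time warps make a generic convolutional dictionary identifiable without sparsity. They also lower the cost of strong noise from at least $\sigma^6$ to $\sigma^4$.

The results have limitations. They are stated in continuous time, and H2 excludes nearly periodic activations such as steady walking. The constants are not explicit, and they must deteriorate as the warps shrink. Problem (2) is nonconvex, and we give no efficient algorithm for it. Finally, power spectra cannot reveal the signs or time directions of the atoms.

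## A COMPLETE PROOF OF IDENTIFIABILITY

### A.1 Velocity Fields

Let $V_a=\partial_a\psi_a/\psi_a'$, a map from $\mathbb R$ to $\mathbb R^{DW}$. It is analytic, odd and 2-periodic, so it vanishes at the integers. With $\Psi_d=\psi_d\circ\dots\circ\psi_1$ and $\Psi_0=\mathrm{Id}$, its components are
$$V_a^{d,w}=\frac{b_w\circ\Psi_{d-1}}{\Psi_d'}.$$
For any function $V$, write $\mathsf d_\tau V(t)=V(t+\tau)-V(t)$.

**Lemma 1.** *Suppose no layer of $\psi_a$ is the identity. Then the $V_a^{d,w}$ are linearly independent. A linear combination of them that is a rational function of $e^{i\pi t}$ involves only $d=1$.*

*Proof.* Put $E_d=\exp(i\pi\Psi_{d-1})$, an entire function. On the imaginary axis, $\Psi_d(iy)=iy_d$ with $y_d$ real, and $|y_d/y_{d-1}|\to\infty$ as $y\to\infty$. Since $E_d(iy)=e^{-\pi y_{d-1}}$, the ratio of two distinct monomials in $E_1,\dots,E_D$ tends to $0$ or $\infty$. These functions are therefore algebraically independent.

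Consider a nontrivial combination whose highest layer is $d$. That layer contributes
$$\frac{(\ell/\psi_d')\circ\Psi_{d-1}}{\Psi_{d-1}'},\qquad 0\ne\ell\in\mathrm{span}(b_w).$$
The function $\ell/\psi_d'$ is odd and nonzero, so the numerator is a nonconstant rational function of $E_d$. The denominator and the lower layers belong to the field $\mathbb C(E_1,\dots,E_{d-1})$. The combination thus lies outside that field, which gives both claims. ∎

### A.2 Regular Dictionaries

Let $\chi_a=\psi_a^{-1}$ and $f_a(u,v)=\chi_a(u)-\chi_a(v)$. For smooth $h$,
$$\int A_\phi(a;\tau)h(\tau)\,d\tau=\iint h(f_a(u,v))\,\chi_a'(u)\chi_a'(v)\,\phi(u)\phi(v)\,du\,dv. \tag{3}$$
So every derivative of $A_\phi$ in $(a,\tau)$ is a compactly supported distribution in $\tau$. Its pairing with $h$ is a bounded quadratic form in $\phi$, and is analytic in $a$ when $h$ is entire.

Let $\mathcal T$ be the space of real trigonometric polynomials in $\pi\tau/2$ of degree at most $4W^2$. Let $\mathfrak D$ be the finite-dimensional space of differential operators in $(a,\tau)$ of order at most two, with coefficients in $\mathcal T$. We write $Q_\tau(\partial_a,\partial_\tau)$ for the second-order part of $\mathcal D\in\mathfrak D$.

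Put $F_{uv}(a,\tau)=f_a(u,v)-\tau$. With $t'=\chi_a(u)$ and $t=\chi_a(v)$, we have $\partial_aF_{uv}=-(V_a(t')-V_a(t))$. Differentiating the positive part of $F_{uv}$ gives
$$\mathcal D(F_{uv})_+=Q_{t'-t}\big(V_a(t')-V_a(t),\,1\big)\,\delta_{t'-t}+(\mathcal DF_{uv})\,1_{\tau<t'-t}. \tag{4}$$

Call $\mathcal D$ *universal at $a$* if the two coefficients in (4) vanish identically in $(u,v,\tau)$. By analyticity, it is enough to check this for $u,v\in(0,1)$. A step function with jumps $c_i$ at the points $u_i$ satisfies
$$A_\phi=-\sum_{i,j}c_ic_j\,(F_{u_iu_j})_+, \tag{5}$$
because both sides have the same second derivative in $\tau$ and vanish for large $\tau$. Step functions are dense, so a universal operator annihilates $A_\phi$ at $a$ for every $\phi\in L^2$.

For $\Phi\in(L^2)^K$ and $\mathbf a=(a_k)\in\Theta^K$, consider the linear map
$$\Lambda_{\Phi,\mathbf a}:(\mathcal D_k)\in\mathfrak D^K\longmapsto\sum_k(\mathcal D_kA_{\phi_k})(a_k;\cdot).$$
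Let $r^*$ be its largest rank over all $(\Phi,\mathbf a)$, attained at $(\Phi^0,\mathbf a^0)$. Represent it by a matrix, using a basis of each copy of $\mathfrak D$ and pairing the output with the monomials $\tau^n$. Some $r^*\times r^*$ minor $\mu(\Phi,\mathbf a)$ is nonzero at $(\Phi^0,\mathbf a^0)$. Define
$$\Delta(\Phi)=\mu(\Phi,\mathbf a^0)\cdot\det\mathrm{Gram}\big(\phi_k,\ \phi_k(1-\cdot):k\in[K]\big).$$
This is a nonzero polynomial, homogeneous in each atom. The second factor ensures that only the identity of $G$ fixes a regular dictionary.

Call $\mathbf a$ *admissible* for $\Phi$ if $\Lambda_{\Phi,\mathbf a}$ has rank $r^*$ and no layer of any $\psi_{a_k}$ is the identity. For regular $\Phi$, the analytic function $\mu(\Phi,\cdot)$ is not identically zero. The admissible points then form an open set with null complement.

**Lemma 2.** *Let $\mathbf a$ be admissible and suppose $\sum_k(\mathcal D_kA_{\phi_k})(a_k;\cdot)=0$. Then each $\mathcal D_k$ is universal at $a_k$. In particular:*

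*(i) its second-order part satisfies $Q_\tau(\mathsf d_\tau V_{a_k}(t),1)=0$ for all real $t,\tau$;*

*(ii) if $\mathcal D_k=\lambda(\tau)\cdot\partial_a+c(\tau)$, then $\lambda=0$ and $c=0$.*

*Proof.* Let $\mathcal U_k\subset\mathfrak D$ be the space of operators universal at $a_k$, and let $\mathcal U=\prod_k\mathcal U_k$. We construct step functions $\Phi'$ with $\ker\Lambda_{\Phi',\mathbf a}=\mathcal U$.

Since $\mathfrak D$ is finite-dimensional, for each $k$ there are finitely many test pairs $(u_i,v_i)\in(0,1)^2$ with the following property: if both coefficients in (4) vanish at these pairs, for all $\tau$, then $\mathcal D\in\mathcal U_k$. This is a rank condition, so it survives small perturbations of the pairs. Perturb them so that the numbers $f_{a_k}(u,v)$ are nonzero and pairwise distinct, as $k$ varies and $(u,v)$ ranges over ordered pairs of distinct points chosen for $k$. Let $\phi_k'$ jump by $+1$ at each $u_i$ and by $-1$ at each $v_i$.

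Suppose $(\mathcal D'_k)\in\ker\Lambda_{\Phi',\mathbf a}$, and expand by (4) and (5). Near $\tau=f_{a_k}(u_i,v_i)$, every term is analytic except the one coming from $(u_i,v_i)$. Both coefficients of that term must therefore vanish, for all $\tau$ by analyticity. Hence $\mathcal D'_k\in\mathcal U_k$.

It follows that $\operatorname{codim}\mathcal U\le r^*$. But $\mathcal U\subset\ker\Lambda_{\Phi,\mathbf a}$, and this kernel has codimension $r^*$. So the two spaces are equal, which proves the main claim and (i).

For (ii), universality reads
$$-\lambda(\tau)\cdot(V_{a_k}(t')-V_{a_k}(t))+c(\tau)(t'-t-\tau)=0\quad\text{for all }t,t',\tau.$$
Taking $t'=t$ gives $c=0$. Taking $t=0$ and using Lemma 1 gives $\lambda=0$. ∎

### A.3 Equations That Determine the First Layer

The functions $e_j(t)=\sin(\pi t)\cos^j(\pi t)$, $0\le j<W$, span the same space as the $b_w$. We change coordinates in the first layer and write
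$$\psi_1=\mathrm{Id}+\alpha\cdot e,\qquad \partial_j=\partial/\partial\alpha_j,\qquad U=e/\psi_1'.$$
Thus $U$ is the first-layer part of $V_a$.

Let $q(x,y)=\sum q_{ij}x^iy^j$ be a symmetric polynomial of degree less than $W$ in each variable. We associate to it the forms $q[\nu,\nu']=\sum q_{ij}\nu_i\nu'_j$ and $q[\nu]=q[\nu,\nu]$, and the operator $q[\partial]=\sum q_{ij}\partial_i\partial_j$. Then
$$q[e(t'),e(t)]=\sin(\pi t')\sin(\pi t)\,q(\cos\pi t',\cos\pi t).$$
In particular, $q[e(t)]=0$ whenever $(x-y)^2$ divides $q$. For symmetric $H$ of degree at most $W-5$ in each variable, define
$$q^H_\tau=(x-y)^2\,H(x,y)\,\big(x^2+y^2-2xy\cos\pi\tau-\sin^2\pi\tau\big).$$

**Lemma 3.** *Fix $a\in\Theta$. There are a vector $\lambda_\tau\in\mathbb R^W$, not identically zero, and a symmetric polynomial $p_\tau$ divisible by $(x-y)^2$, both with coefficients in $\mathcal T$, such that for all $t,\tau,H$,*
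$$q^H_\tau[\mathsf d_\tau U(t)]=0, \tag{6}$$
$$\lambda_\tau\cdot\mathsf d_\tau U(t)+p_\tau[\mathsf d_\tau U(t)]=0. \tag{7}$$
*The operators $q^H_\tau[\partial]$ and $(\lambda_\tau\cdot\partial)\partial_\tau+p_\tau[\partial]$ are universal at $a$.*

*Proof.* Put $x=\cos\pi(t+\tau)$ and $y=\cos\pi t$. The last factor of $q_\tau^H$ vanishes at this point, which gives (6).

With $\ell=\lambda\cdot e$, equation (7) is equivalent to
$$\ell(t+\tau)\psi_1'(t)-\ell(t)\psi_1'(t+\tau)=2\,p[e(t+\tau),e(t)]. \tag{8}$$
Let $\bar t=t+\tau/2$ and $c=\cos\pi\bar t$. The left side is an even trigonometric polynomial in $\pi\bar t$ of degree at most $2W$, and its terms of degree $2W$ cancel. So it is a polynomial in $c$ of degree at most $2W-1$. For the right side we use
$$x+y=2c\cos\tfrac{\pi\tau}2,\qquad xy=c^2-\sin^2\tfrac{\pi\tau}2,$$
$$\sin\pi(t+\tau)\,\sin\pi t\,(x-y)^2=4\sin^2\tfrac{\pi\tau}2\,(1-c^2)\big(\cos^2\tfrac{\pi\tau}2-c^2\big).$$

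Take $p$ in the span of the $2W-5$ polynomials
$$(x-y)^2(xy)^j\quad(0\le j\le W-3),\qquad (x-y)^2(x+y)(xy)^j\quad(0\le j\le W-4).$$
For non-integer $\tau$, they produce right sides of the distinct degrees $4,\dots,2W-2$ in $c$.

Equation (8) is now a homogeneous linear system of $2W$ equations in $3W-5>2W$ unknowns. Its entries are trigonometric polynomials in $\pi\tau/2$ of degree at most $2W$. Cramer's rule gives a nonzero solution whose entries are signed minors of order at most $2W$, and hence belong to $\mathcal T$. The degrees of the right sides are distinct, so this solution has $\lambda\not\equiv0$.

By (6) and (7), the first coefficient in (4) vanishes for both kinds of operator. For the second coefficient, note that $\partial_j\partial_\tau F_{uv}=0$. Differentiating $\partial_j\chi_a=-U_j\circ\chi_a$ once more gives
$$q[\partial]\,\chi_a=\Big(\frac1{\psi_1'}\Big(\frac{q[e]}{\psi_1'}\Big)'\Big)\circ\chi_a ,$$
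which is zero when $(x-y)^2$ divides $q$. ∎

**Lemma 4.** *Let $\beta:\mathbb R\to\mathbb R^W$ be analytic, odd and 2-periodic, with linearly independent components.*

*(i) If (6) holds with $\beta$ in place of $U$, then $\beta_j(t)=\beta_0(t)(\epsilon\cos\pi t)^j$ for a sign $\epsilon$.*

*(ii) If moreover $\epsilon=1$ and (7) holds with $\beta$ in place of $U$, then $\beta=U$.*

*Proof.* (i) We have $q^H_{t'-t}[\beta(t')-\beta(t)]=0$ and $\beta(0)=\beta(1)=0$. Taking $t=0,1,-t'$ shows that $q^H_\tau[\beta(t')]=0$ for $\tau=t',\,t'-1,\,2t'$.

This expression is a quadratic polynomial in $\cos\pi\tau$. Outside a discrete set of $t'$, the three values of $\cos\pi\tau$ are distinct. So the polynomial vanishes identically, and by continuity it does so for every $t'$. Reading off its coefficients, we get $q[\beta]=0$ for
$$q=(x-y)^2HP,\qquad P\in\{1,\ xy,\ x^2+y^2\}.$$

The span of these polynomials contains $(x-y)^2(x+y)^n$ for $0\le n\le W-3$. Indeed, take $H=(x+y)^n$ and $P=1$ if $n\le1$, and $H=(x+y)^{n-2}$ and $P=(x+y)^2$ otherwise. The corresponding equation is
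$$2\beta_0\beta_{n+2}+(\text{a quadratic form in }\beta_1,\dots,\beta_{n+1})=0 .$$
These equations determine $\beta$ from $\beta_0$ and $\beta_1$, and every geometric sequence solves them. Hence $\beta_j=\beta_0Y^j$, where $Y=\beta_1/\beta_0$ is meromorphic, even and nonconstant.

Now take $H=1$ in (6) and cancel the factor $\beta_0(t')\beta_0(t)(Y(t')-Y(t))^2$, which is not identically zero. This gives the identity
$$Y(t')^2+Y(t)^2-2Y(t')Y(t)\cos\pi(t'-t)=\sin^2\pi(t'-t).$$
At $t=-t'$ it reads $4Y(t')^2\sin^2\pi t'=\sin^22\pi t'$. Therefore $Y(t)=\pm\cos\pi t$.

(ii) Here $\beta=\gamma U$ for an even, 2-periodic, analytic function $\gamma\not\equiv0$. Choose an irrational $\tau$ with $\lambda_\tau\ne0$. Put $v=\lambda_\tau\cdot U$ and $t'=t+\tau$. Equation (7) for $U$ says that $v(t')-v(t)=2p_\tau[U(t'),U(t)]$. Equation (7) for $\beta$ then becomes
$$\gamma(t')v(t')-\gamma(t)v(t)=\gamma(t')\gamma(t)\,\big(v(t')-v(t)\big).$$
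Equivalently, the meromorphic function $(1/\gamma-1)/v$ has period $\tau$. It also has period $2$, so it is constant. It is odd, so the constant is zero and $\gamma=1$. ∎

### A.4 Known Warps

**Lemma 5.** *Let $D=1$ and $\varphi,\tilde\varphi\in L^2$. If $A_\varphi(a;\cdot)=A_{\tilde\varphi}(a;\cdot)$ for all $a$ in a nonempty open set, then $\tilde\varphi=\pm\varphi$.*

*Proof.* By (3) and analyticity, the equality extends to all of $\Theta$. We use it for the warps $t+\eta\sin\pi t$ with $\eta$ small. Lagrange's formula gives their inverses:
$$\chi(u)=u+\sum_{n\ge1}\frac{(-\eta)^n}{n!}\,\frac{d^{n-1}}{du^{n-1}}\sin^n\pi u .$$
Write $u=\bar t+\tau/2$, $v=\bar t-\tau/2$ and $c=\cos\pi\bar t$. Both $f(u,v)=\chi(u)-\chi(v)$ and $\chi'(u)\chi'(v)$ are even in $\bar t$. Their coefficients of $\eta^n$ are therefore polynomials in $c$ of degree at most $n$, with coefficients smooth in $\tau$. Moreover,
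$$f=\tau-2\eta\,c\,\sin(\pi\tau/2)+O(\eta^2).$$

Consequently, the coefficient of $\eta^n$ in $h(f)\chi'(u)\chi'(v)$ has the form $\sum_{j\le n}c^j(\mathcal L_{nj}h)(\tau)$, where the $\mathcal L_{nj}$ are ordinary differential operators of order at most $n$. The coefficient of $h^{(n)}$ in $\mathcal L_{nn}$ is $(-2\sin(\pi\tau/2))^n/n!$, which does not vanish on $(0,2)$.

Let $E(u,v)=\tilde\varphi(u)\tilde\varphi(v)-\varphi(u)\varphi(v)$ and $M_j(\tau)=\int c^jE\,d\bar t$. By (3),
$$\sum_{j\le n}\int(\mathcal L_{nj}h)\,M_j\,d\tau=0\qquad\text{for all }h\in C_c^\infty(0,2).$$
Suppose $M_0,\dots,M_{n-1}$ vanish on $(0,2)$. Then $M_n$ is a distributional solution of the nonsingular linear equation $\mathcal L_{nn}^*M_n=0$ on $(0,2)$, and hence a classical one. It vanishes on $(1,2)$, so it vanishes on $(0,2)$. By induction, all the $M_n$ vanish there.

The map $\bar t\mapsto\cos\pi\bar t$ is injective on $[0,1]$, so the Weierstrass theorem gives $E=0$ almost everywhere on $\{u>v\}$. By symmetry $E=0$, and so $\tilde\varphi=\pm\varphi$. ∎

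### A.5 Proof of Theorem 1

**Step 1: A local change of parameters.** Let $Z$ be the set of pairs $(\xi,\tilde\xi)$ satisfying (1). We may assume it is nonempty, so that $N$ has compact support. Then $Z$ is the zero set of a real analytic function, namely the squared $L^2([0,1])$ norm of the Fourier transform of $R_{\tilde\Phi}(\tilde\xi)-R_\Phi(\xi)-N$.

A real analytic set is a countable union of analytic submanifolds (Bierstone and Milman, 1988). By Sard's theorem, the critical values of the projections of these submanifolds onto $\xi$ form a null set. Discard this set, together with all $\xi$ whose warps are not admissible.

Take $(\xi,\tilde\xi)\in Z$ with $\xi$ not discarded. There is a local analytic section $\xi\mapsto\tilde\xi$ of $Z$ through this point. If its differential vanishes on some direction, then so does the derivative of $R_\Phi$. By Lemma 2(ii), that direction is zero. The section is thus an immersion. This forces $\tilde K=K$ and makes it a local diffeomorphism.

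We now regard $\xi$ as an analytic function of $\tilde\xi$, on a small box where (1) holds and the warps are admissible.

**Step 2: Separating the atoms.** The coordinates of $\tilde\xi$ come in $K$ blocks $(\tilde a_j,\tilde\rho_j)$. Let $\partial$ and $\partial'$ be derivatives along coordinates in different blocks, or both along the same $\tilde\rho_j$. Then $\partial\partial'R_{\tilde\Phi}=0$. Apply $\partial\partial'$ to (1). By the chain rule and Lemma 2(i) with $t=0$,
$$\rho_k\,(\partial a_k\cdot V_{a_k}(\tau))\,(\partial'a_k\cdot V_{a_k}(\tau))=0\qquad\text{for all }k,\tau.$$
Analyticity and Lemma 1 give $\partial a_k=0$ or $\partial'a_k=0$.

At each point, the differential of $a_k$ therefore involves no $\tilde\rho_j$ and only one $\tilde a_j$. The change of parameters is invertible, so $k\mapsto j$ is a bijection and $\partial a_k/\partial\tilde a_j$ is invertible. By continuity, the bijection is the same throughout the box. After a permutation, $a_k$ is a function of $\tilde a_k$ alone.

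Differentiating (1) in $\tilde\rho_k$ gives
$$A_{\tilde\phi_k}(\tilde a_k)=\sum_l\frac{\partial\rho_l}{\partial\tilde\rho_k}\,A_{\phi_l}(a_l).$$
Differentiate this in $\tilde a_l$ for $l\ne k$. Lemma 2(ii) yields $\partial\rho_l/\partial\tilde\rho_k=0$. Freeze all coordinates except $\tilde a_k$ and drop the index $k$. We obtain
$$A_{\tilde\phi}(\tilde a)=r(\tilde a)\,A_\phi(a(\tilde a)), \tag{9}$$
with $r$ analytic. Evaluating at $\tau=0$ shows that $r>0$.

**Step 3: Matching the first layer.** Let $\tilde\psi_1,\dots,\tilde\psi_D$ be the layers of $\psi_{\tilde a}$. The symbols $\alpha$, $\partial_j$ and $U$ of Appendix A.3 now refer to $\tilde\psi_1$. Put
$$\beta_j=\partial_ja\cdot V_a .$$
These functions are analytic, odd and 2-periodic. They are linearly independent by Lemma 1 and the invertibility of $\partial a/\partial\tilde a$.

At each $\tilde a$, the operators of Lemma 3 annihilate the left side of (9). On the right side they produce operators in $\mathfrak D$ that annihilate $A_\phi$ at $a$. By Lemma 2(i), $\beta$ satisfies (6) and (7).

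Lemma 4(i) provides a sign $\epsilon$, which is constant on the box by continuity. Reversing $\tilde\phi$ in time multiplies $\alpha_j$, and hence $\beta_j$, by $(-1)^{j+1}$. This flips $\epsilon$. The reversed competitor also satisfies (9), so we may assume $\epsilon=1$.

Lemma 4(ii) now gives $\beta=U$. Therefore
$$\partial_j(\psi_a\circ\tilde\psi_1^{-1})=\big(\psi_a'\,(\beta_j-U_j)\big)\circ\tilde\psi_1^{-1}=0 .$$

**Step 4: The personalized atom.** Fix the layers $\tilde\psi_2,\dots,\tilde\psi_D$ and set
$$\varphi=\phi\circ\psi_a\circ\tilde\psi_1^{-1},\qquad\tilde\varphi=\tilde\phi\circ\tilde\psi_D\circ\dots\circ\tilde\psi_2 .$$
Neither function depends on $\alpha$. As functions of $\alpha$, the quantities $A_\phi(a(\tilde a))$ and $A_{\tilde\phi}(\tilde a)$ are the depth-one autocorrelations of $\varphi$ and $\tilde\varphi$. By Lemma 3, $q^H_\tau[\partial]$ annihilates both.

Applying this operator to (9) leaves
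$$\big(2q^H_\tau[\partial r,\partial]+(q^H_\tau[\partial]r)\big)\,A_\phi(a(\tilde a))=0 .$$
By Lemma 2(ii) and the independence of the vectors $\partial_ja$, the linear form $q^H_\tau[\partial r,\cdot]$ is zero. Take $\tau=0$ and $H=(xy)^j$. The functional $x^i\mapsto\partial_ir$ then vanishes on $x^j(x-y)^4$ for all $y$ and all $0\le j\le W-5$. These polynomials span all polynomials in $x$ of degree less than $W$. So $r$ does not depend on $\alpha$.

Lemma 5 gives $\tilde\varphi=\pm\sqrt r\,\varphi$. Put $\Gamma_{\tilde a}=\psi_{\tilde a}\circ\psi_{a(\tilde a)}^{-1}$. We have shown that, for every $\tilde a$ in the box,
$$\tilde\phi\circ\Gamma_{\tilde a}=c(\tilde a)\,\phi\quad\text{for some scalar }c(\tilde a)\ne0 . \tag{10}$$

**Step 5: The common atom and the warp.** By (10), $\tilde\phi$ has a version that is continuous on $[0,1]$, and (10) then holds everywhere. The function $c$ is continuous and $|c|=\|\tilde\phi\|_\infty/\|\phi\|_\infty$, so $c$ is constant.

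Suppose a partial derivative of $\Gamma_{\tilde a}(u)$ in $\tilde a$ is not identically zero in $u$. It then has finitely many zeros in $[0,1]$. At every other interior point $u$, equation (10) makes $\tilde\phi$ constant near $\Gamma_{\tilde a}(u)$. By continuity, $\tilde\phi$ and $\phi$ are constant on $[0,1]$. Then $\partial_aA_\phi=0$, which contradicts Lemma 2(ii). Hence, for a fixed map $\Gamma$,
$$\psi_{\tilde a}=\Gamma\circ\psi_{a(\tilde a)}. \tag{11}$$

Differentiate (11) in the first-layer coordinates of $\tilde a$, and divide by its derivative in $t$. This shows that each $b_w/\tilde\psi_1'$ is a linear combination of the $V^{d,w'}_a$. It is rational in $e^{i\pi t}$, so by Lemma 1 it lies in the span of the functions $b_{w'}/\psi_1'$.

Multiplication by $\psi_1'/\tilde\psi_1'$ thus preserves the finite-dimensional space $\mathrm{span}(b_w)$. It has a complex eigenvector, so the ratio is constant. The constant is $1$ because both layers fix $0$ and $1$. Thus $\tilde\psi_1=\psi_1$ throughout the box. Cancel this layer in (11) and repeat the argument at depth $D-1$.

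We conclude that $a=\tilde a$ and $\Gamma=\mathrm{Id}$. Both atoms have norm one, so (10) gives $\tilde\phi=\pm\phi$.

This holds for every $k$, and (1) becomes $\sum_k(\tilde\rho_k-\rho_k)A_{\phi_k}(a_k)=N$. Differentiating in $a_k$ and applying Lemma 2(ii) gives $\tilde\rho_k=\rho_k$, and then $N=0$. The uniqueness of $g$ follows from the Gram factor in $\Delta$. ∎

### A.6 Proof of Corollary 1

Split $[0,1]$ into $n$ equal cells. Given $\xi$, the increments of $X$ over these cells form a centered stationary Gaussian vector, with autocovariances $\gamma(\xi)\in\mathbb R^n$. Its unconditional characteristic function at $h\in\mathbb R^n$ is
$$\mathbb E\exp\Big(-\tfrac12\sum_{i,j}h_ih_j\,\gamma_{|i-j|}(\xi)\Big).$$
By the Fejér–Riesz theorem, every positive cosine polynomial of degree less than $n$ equals $|\sum_jh_je^{ij\omega}|^2$ for some real $h$. So the autocorrelations of the vectors $h$ fill a set with nonempty interior in $\mathbb R^n$. The Laplace transform of $\gamma(\xi)$ is thus finite and known on an open set, and it determines the law of $\gamma(\xi)$.

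For $0<\tau<1$ we have $n^2\gamma_{\lfloor n\tau\rfloor}(\xi)\to R_\Phi(\xi;\tau)$. Hence $R_\Phi(\xi)$ and $R_{\tilde\Phi}(\tilde\xi)$ have the same law. Couple $\xi\sim\mathcal P$ and $\tilde\xi\sim\tilde{\mathcal P}$ so that these functions are almost surely equal, and apply Theorem 1. ∎

## B PROOFS OF THE STATISTICAL GUARANTEES

### B.1 Proof of Theorem 2

Let $\theta^s_{k,r}$ be the restriction to $[0,T]$ of $\phi_k\circ\psi_{a^s_k}(\cdot-r)$, and define $\tilde\theta^s_{k,r}$ likewise. Only $r\in[-1,T]$ matters. For $\eta\in[0,1]$, let each spike independently use $\tilde\theta$ with probability $\eta$ and $\theta$ otherwise, and subtract the mean of the signal. This interpolates between $\mathbb P_\Phi$ and $\mathbb P_{\tilde\Phi}$.

We use two standard facts.

- For a Poisson process $\Pi$ with finite intensity measure $\nu_0+\eta\nu$ and a bounded functional $F$, we have $\frac d{d\eta}\mathbb EF(\Pi)=\int\mathbb E[F(\Pi+\delta_x)-F(\Pi)]\,\nu(dx)$ (Last and Penrose, 2017, Chapter 19).
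- By the Cameron–Martin formula, adding $h$ to the signal of individual $s$ amounts to multiplying the integrand by $\mathcal E^s(h)=\exp(\sigma^{-1}\int h\,dB^s-\|h\|^2/2\sigma^2)$.

The mean is affine in $\eta$. For an event $\mathcal A$, these facts therefore give $\frac d{d\eta}\mathbb P_\eta(\mathcal A)=\mathbb E_\eta[1_{\mathcal A}\,\Xi]$, where
$$\Xi=\sum_{s,k}\rho^s_k\int\Big(\mathcal E^s(\tilde\theta^s_{k,r})-\mathcal E^s(\theta^s_{k,r})-\frac1\sigma\int(\tilde\theta^s_{k,r}-\theta^s_{k,r})\,dB^s\Big)dr .$$
The variable $\Xi$ depends only on the Brownian motions, so $\mathrm{TV}\le(\mathbb E\,\Xi^2)^{1/2}$. Its Wiener chaos expansion gives
$$\mathbb E\,\Xi^2=\sum_s\sum_{n\ge2}\frac{\|F^s_n\|^2}{n!\,\sigma^{2n}},\qquad F^s_n=\sum_k\rho^s_k\int\big((\tilde\theta^s_{k,r})^{\otimes n}-(\theta^s_{k,r})^{\otimes n}\big)\,dr .$$

The warped atoms have bounded norms on $\mathcal X_\kappa$, and translates at distance more than $1$ are orthogonal. Since $\|\int\theta_r^{\otimes n}dr\|^2=\iint\langle\theta_r,\theta_{r'}\rangle^n\,dr\,dr'$, we get $\|F^s_n\|^2\le C^nT$. This proves (i).

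In case (ii), $F^s_2(t,t')=R_{\tilde\Phi}(\xi^s;t-t')-R_\Phi(\xi^s;t-t')=0$. The sum then starts at $n=3$, which proves (ii). ∎

### B.2 Proof of Theorem 3

Let $\zeta^s=\hat m^s-m(\Phi,\xi^s)$. We first show that
$$\mathbb E[\zeta^s\mid\xi^s]=0,\qquad\mathbb E[\|\zeta^s\|^2\mid\xi^s]\le C(1+\sigma^4)/T. \tag{12}$$
Substituting $dX=y\,dt+\sigma\,dB$ splits $\hat m_j^s$ into three terms.

- The term quadratic in $y$ has mean $m_j(\Phi,\xi^s)$, because $\cos(j\pi\tau)$ integrates to zero on $[0,1]$. It is the time average of a $(C_0+2)$-dependent process with second moment at most $C_0$. Its variance is $O(1/T)$.
- The cross term is, given $y$, a Wiener integral whose integrand at time $t$ is bounded by $\frac{\sigma}{T-1}\int_{t-1}^{t+1}|y|$. It is centered and has variance $O(\sigma^2/T)$.
- The term quadratic in $B$ is centered. By the Itô isometry, its variance is at most $\sigma^4/(T-1)$.

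These bounds are uniform in $j$, which proves (12).

Suppose the theorem fails for some $\varepsilon$. It then fails along a sequence with $S\to\infty$ and $T/(1+\sigma^4)\to\infty$. By (2) and (12),
$$\frac1S\sum_s\|m(\hat\Phi,\hat\xi^s)-m(\Phi,\xi^s)\|^2\le\frac4S\sum_s\|\zeta^s\|^2\longrightarrow0$$
in probability. Along a subsequence this holds almost surely, and the empirical law of the $\xi^s$ converges almost surely to $\mathcal P$.

Fix such an outcome. By compactness, every subsequence has a further subsequence along which $\hat\Phi\to\tilde\Phi$ and the empirical law of the pairs $(\xi^s,\hat\xi^s)$ converges to some $\pi^*$. Since $m$ is continuous, $R_{\tilde\Phi}(\tilde\xi)=R_\Phi(\xi)$ holds $\pi^*$-almost surely.

The first marginal of $\pi^*$ is $\mathcal P$, which has a density. Theorem 1 therefore provides a single $g\in G$ with $\tilde\Phi=g\Phi$ and $\tilde\xi=g\xi$ almost surely. The error in the statement tends to zero along this further subsequence. It thus tends to zero almost surely along the first subsequence, which is a contradiction. ∎

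### B.3 Proof of Theorem 4

Put $d=\dim\mathcal F=K(L-1)$ and $n=\dim\mathcal X$.

**(i)** We use the following facts on globally subanalytic sets (van den Dries and Miller, 1996). They include zero sets of analytic functions restricted to compact semialgebraic sets, and they are stable under Boolean operations and projections. A null one has positive codimension. Projections do not increase dimension. A family with a $d$-dimensional base and fibres of dimension at most $n'$ has dimension at most $d+n'$.

The set
$$\mathcal Y=\{(\tilde\Phi,\xi)\in(\mathcal F\setminus G\Phi)\times\mathcal X_\kappa:\ R_{\tilde\Phi}(\tilde\xi)=R_\Phi(\xi)\text{ for some }\tilde\xi\in\mathcal X_\kappa\}$$
is globally subanalytic, by the analytic description used in Step 1 of Appendix A.5. By Theorem 1, its fibres over $\tilde\Phi$ have dimension at most $n-1$.

Consider the tuples $(\tilde\Phi,\xi^1,\dots,\xi^S)$ with $(\tilde\Phi,\xi^s)\in\mathcal Y$ for all $s$. They form a set of dimension at most $d+S(n-1)<Sn$, so its projection on $\mathcal X_\kappa^S$ is null. Almost surely, then, only dictionaries in $G\Phi$ fit all $S$ spectra. Applying Theorem 1 to these finitely many dictionaries identifies the $\xi^s$.

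**(ii)** Consider the map
$$(\Phi,\xi^1,\dots,\xi^{d+1})\longmapsto(m(\Phi,\xi^s))_{s\le d+1}.$$
Its coordinates are analytic by (3). Their derivatives grow polynomially in $j$, so the map is smooth for our norm. Its differential has maximal rank on an open set of full measure. On that set, its fibres are locally manifolds whose dimension is that of the kernel. By (i), almost every point is isolated in its fibre. The differential is therefore injective almost everywhere.

By Fubini's theorem, for almost every $\Phi$ it is injective for almost all $(\xi^s)_{s\le d+1}$. Fix such a regular $\Phi$. Let $J_s$ be the derivative $\partial_\Phi m(\Phi,\xi^s)$ followed by the projection orthogonal to the range of $\partial_\xi m(\Phi,\xi^s)$. The $J_s$ are bounded and i.i.d. Injectivity means that each $\partial_\xi m(\Phi,\xi^s)$ is injective and that $\sum_{s\le d+1}J_s^*J_s$ is positive definite. Hence $\mathbb E\,J_1^*J_1$ is positive definite. By the law of large numbers, there is $c>0$ such that almost surely
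$$\sum_{s\le S}J_s^*J_s\succeq cS\,I\qquad\text{for all large }S.$$

Fix such an $S>d$ and condition on $\xi^1,\dots,\xi^S$, which are almost surely interior to $\mathcal X_\kappa$. Let $T/(1+\sigma^4)\to\infty$. By (12), part (i) and compactness, the estimator converges in probability to the $G$-orbit of the truth.

The set $\mathcal X_\kappa$ is $G$-invariant. For almost every $\Phi$, each $g$ with $g\Phi\in\mathcal F$ also preserves $\mathcal F$, since either $\mathcal S$ is invariant under reversal or almost no atom has its reversal in $\mathcal S$. We may thus relabel the minimizer so that it converges to the truth itself.

The model map is an immersion there. Expanding the first-order conditions of (2) in a chart and eliminating the $\hat\xi^s$ gives
$$\hat\Phi-\Phi=\Big(\sum_sJ_s^*J_s\Big)^{-1}\sum_sJ_s^*\zeta^s+O\Big(\sum_s\|\zeta^s\|^2\Big).$$
The $\zeta^s$ are independent and centered. By (12), the first term has mean square at most $C(1+\sigma^4)/(ST)$, with $C$ independent of $S$. For fixed $S$, the remainder is $O_{\mathbb P}((1+\sigma^4)/T)$, which is negligible on the scale $(1+\sigma^2)/\sqrt{ST}$. Chebyshev's inequality completes the proof. ∎
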